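\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newenvironment{restate}[1]{\par\medskip\noindent\textbf{#1.}\itshape}{\par\medskip}

\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\scope}{sc}
\DeclareMathOperator{\size}{size}

\title{On Marginalizing Squared Orthonormal Circuits\\ via a Single Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
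\maketitle

\begin{abstract}
Squared circuits model a distribution as the squared modulus of a layered computation of sums and products.
\citet{LV24} showed that, if the circuit is orthonormal, a marginal costs nothing on the layers with no observed variable, linear time on those with only observed variables, and quadratic time on the rest.
Their proof constructs the squared circuit, and then goes through the layer types and the ways of splitting variables among the inputs of a layer.
We prove the same theorem with neither step.
Sum, Hadamard and Kronecker layers all apply a matrix with orthonormal rows to a Kronecker product, and the layer size bounds the number of non-zero entries of this matrix.
As a result, one identity between inner products gives the algorithm, its correctness and its running time.
We conclude by showing that the bound holds without orthonormality after one preprocessing pass.
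\end{abstract}

\section{Introduction}

Tensor networks (TNs) describe a function of many variables by contracting small tensors, and the squared modulus of this function is an unnormalized probability distribution \citep{SDV06,Sch11}.
\emph{Circuits} describe such contractions as layers of sums and products.
Their squares can be marginalized exactly, in time quadratic in the layer size \citep{Ver21,Loc24}.

\citet{LV24} reduced this cost for \emph{orthonormal} circuits.
Their main theorem confines the quadratic term to the layers that depend on both observed and marginalized variables.
Its proof has three stages.
The first builds a circuit for $|c|^2$, with permutation matrices that reorder the squared Kronecker layers.
The second is a four-case induction on that circuit, which establishes normalization.
The third verifies an algorithm that branches on the type of a layer and on the variables of each of its two inputs, and accounts separately for passing from unsquared to squared layers.

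For tree TNs, the analogous computation is one recursion on Gram matrices, and Hadamard layers can be brought under it by rewriting them as Kronecker layers \citep{Zui25}.
However, this rewriting alone does not give the theorem.
A Hadamard layer with $N$ inputs of width $K$ has size $NK$, while the Kronecker product of their Gram matrices has $K^{2N}$ entries.
This is more than quadratic even for $N=2$.
So we ask: \emph{can we treat all layers as one kind and still pay only for their original size?}

\paragraph{Contributions.}
We can, by keeping the rewritten layer as a list of non-zero entries.
The three size formulas for sum, Hadamard and Kronecker layers then become a single bound on the length of this list (Section~\ref{sec:one}).
The marginalization theorem follows by summing over pairs of list entries, for products with any number of inputs (Section~\ref{sec:main}).
The whole proof is in Appendices~\ref{app:one} and~\ref{app:main}, and needs nothing beyond the Cauchy--Schwarz inequality and Fubini's theorem.
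Finally, we use the same view to isolate the role of orthonormality and to recover the orthonormalization theorem of \citet{LV24} (Section~\ref{sec:needed}).

\section{Circuits and Their Sizes}

We first recall the model of \citet{LV24}.
Each variable ranges over a $\sigma$-finite measure space, so integrals include sums over discrete domains.
We write $(\cdot)^*$ for the complex conjugate and $(\cdot)^\dagger$ for the conjugate transpose.

\begin{defn}[Tensorized circuit]
A \emph{tensorized circuit} over variables $\X$ is a directed acyclic graph of \emph{layers}.
A layer $\ell$ is a vector of complex functions $\ell[1],\dots,\ell[K]$, and $K$ is its \emph{width}.
\begin{itemize}
\item An \emph{input layer} lists square-integrable functions of one variable.
\item A \emph{product layer} with inputs $\ell_1,\dots,\ell_N$ is their entrywise (Hadamard) product or their Kronecker product.
\item A \emph{sum layer} has one input $\ell_1$ and equals $W\ell_1$ for a matrix $W\in\mathbb{C}^{K_1\times K_2}$.
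\end{itemize}
The \emph{scope} $\scope(\ell)$ is the set of variables of the input layers at or below $\ell$.
All layers lead to an output layer of width one and scope $\X$, which we identify with the circuit $c$.
\end{defn}

The \emph{size} of a sum layer is $K_1K_2$.
The size of a product layer is $N$ times its width, i.e., $NK$ for a Hadamard and $NK^N$ for a Kronecker product of inputs of width $K$.
The size of an input layer is its width, which is at most the size of any layer it feeds.
We let $L$ be the number of layers and $S$ the largest size.
Arithmetic operations, memory accesses and evaluations of an input function take unit time, so evaluating a layer from its inputs takes time $\OO(\size(\ell))$.

\begin{defn}[Decomposability \citep{DM02}]
A circuit is \emph{decomposable} if the inputs of each product layer have pairwise disjoint scopes.
\end{defn}

\citet{LV24} assume \emph{structured} decomposability, which includes this condition.
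We use nothing else about it.

\section{Orthonormal Circuits Have One Kind of Layer}\label{sec:one}

\begin{defn}[Orthonormal circuit \citep{LV24}]
A circuit is \emph{orthonormal} if $\int\ell(x)\ell(x)^\dagger\dd x=I$ for every input layer $\ell$, and $WW^\dagger=I$ for every sum layer.
\end{defn}

Fix a set $\Z\subseteq\X$ of variables to marginalize and an assignment $\y$ to $\Y=\X\setminus\Z$.
The \emph{Gram matrix} of a layer is
\[
G_\ell=\int\ell\,\ell^\dagger,
\]
where we integrate over the variables in $\scope(\ell)\cap\Z$, if there are any, and set the others according to $\y$.
The marginal we want is the $1\times1$ matrix $G_c$.
Below, the entries of $\ell_1\otimes\dots\otimes\ell_N$ are indexed by tuples $\bj=(j_1,\dots,j_N)$.

\begin{lem}\label{lem:one}
In a decomposable circuit, each non-input layer $\ell$ with inputs $\ell_1,\dots,\ell_N$ equals $A(\ell_1\otimes\dots\otimes\ell_N)$, where $A$ has at most $\size(\ell)/N$ non-zero entries, which can be listed in time $\OO(\size(\ell))$.
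Its Gram matrix is
\begin{equation}\label{eq:gram}
G_\ell[a,b]=\sum_{\bj,\bk}A[a,\bj]\,A[b,\bk]^*\prod_{n=1}^N G_{\ell_n}[j_n,k_n].
\end{equation}
If the circuit is orthonormal, then $AA^\dagger=I$.
\end{lem}

Appendix~\ref{app:one} contains the proof.
The idea is that $A$ is $W$ for a sum, and consists of distinct rows of an identity matrix for a product.
When every $G_{\ell_n}$ is an identity matrix, \eqref{eq:gram} reads $G_\ell=AA^\dagger$, which gives normalization.

\begin{prop}\label{prop:norm}
In a decomposable orthonormal circuit, $G_\ell=I$ whenever $\scope(\ell)\subseteq\Z$.
In particular, $\int|c(\x)|^2\dd\x=1$.
\end{prop}

\section{The Marginalization Complexity}\label{sec:main}

Let $\phi_{\Y}$ be the set of layers whose scope lies in $\Y$, let $\phi_{\Z}$ be the set of those whose scope lies in $\Z$, and let $\phi_{\Y,\Z}$ contain all other layers.
The Gram matrices of the first two sets never have to be formed.
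By definition and by Proposition~\ref{prop:norm}, their entries are
\begin{equation}\label{eq:lookup}
G_\ell[a,b]=\ell[a](\y)\,\ell[b](\y)^*\quad(\ell\in\phi_{\Y}),
\qquad\qquad
G_\ell[a,b]=\delta_{ab}\quad(\ell\in\phi_{\Z}).
\end{equation}
Applying \eqref{eq:gram} to the other layers gives the main theorem of \citet{LV24}.

\begin{thm}\label{thm:main}
For every decomposable orthonormal circuit $c$, every $\Z\subseteq\X$ and every assignment $\y$ to $\Y=\X\setminus\Z$, the marginal $p(\y)=\int|c(\y,\z)|^2\dd\z$ can be computed in time $\OO(|\phi_{\Y}|\,S+|\phi_{\Y,\Z}|\,S^2)$.
\end{thm}

For $\Y=\emptyset$ the bound means constant time.
Algorithm~\ref{alg:main} is the procedure and Appendix~\ref{app:main} the proof.
The count is that a layer has at most $(S/N)^2$ pairs of non-zero entries, and each pair costs $\OO(N)$.

\begin{algorithm}[ht]
\caption{$\textsc{Marginal}(c,\y,\Z)$. Gram entries of layers outside $\phi_{\Y,\Z}$ are read from \eqref{eq:lookup}.}\label{alg:main}
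\begin{algorithmic}[1]
\State evaluate the layers in $\phi_{\Y}$ at $\y$
\For{$\ell\in\phi_{\Y,\Z}$, each layer after its inputs}
  \State $G_\ell\gets0$
  \For{each ordered pair $A[a,\bj]$, $A[b,\bk]$ of non-zero entries of the matrix of $\ell$}
    \State add $A[a,\bj]\,A[b,\bk]^*\prod_n G_{\ell_n}[j_n,k_n]$ to $G_\ell[a,b]$
  \EndFor
\EndFor
\State \Return $G_c$
\end{algorithmic}
\end{algorithm}

\section{Is Orthonormality Needed?}\label{sec:needed}

We now draw two further consequences of Lemma~\ref{lem:one}.
Theorem~\ref{thm:main} depends on neither.

\paragraph{Can we do without it?}
Our proof uses orthonormality only to know $G_\ell$ for $\ell\in\phi_{\Z}$.
But this matrix is an integral over the whole scope of $\ell$.
It is therefore the same for all queries that put $\ell$ in $\phi_{\Z}$, and can be stored in advance.

\begin{cor}\label{cor:cache}
Let $c$ be any decomposable circuit, given with the matrices $\int\ell(x)\ell(x)^\dagger\dd x$ of its input layers.
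After one preprocessing pass of time $\OO(LS^2)$, independent of $\Z$ and $\y$, each integral $\int|c(\y,\z)|^2\dd\z$ can be computed within the bound of Theorem~\ref{thm:main}.
\end{cor}

\paragraph{Can we enforce it?}
The second theorem of \citet{LV24} says that we can.
We state explicitly the two conditions that their proof also needs, namely decomposability and a non-zero partition function.

\begin{thm}\label{thm:ortho}
Let $c$ be a decomposable circuit with orthonormal input layers and $Z=\int|c(\x)|^2\dd\x>0$.
A decomposable orthonormal circuit computing $Z^{-1/2}c$ can be built in polynomial time.
\end{thm}

Appendix~\ref{app:needed} proves both statements.
For the second we use the same sweep of QR decompositions as \citet{LV24}, which is standard for tree tensors \citep{Gra10}.
Lemma~\ref{lem:one} merges its sum, Hadamard and Kronecker steps into one.

\section{Related Work and Conclusion}

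We proved the marginalization bound of \citet{LV24} from one identity, with no squared circuit and no case analysis on the inputs of a layer.
The two theorems, the normalization property and the partition of the layers by scope are theirs.

The recursion \eqref{eq:gram} is not new.
It is the usual way of computing inner products of hierarchical Tucker tensors \citep{KT12}.
Likewise, the cancellation of unobserved isometric subtrees is the causal-cone argument for unitary TNs \citep{FV12}, and storing partial contractions, as in Corollary~\ref{cor:cache}, is common practice \citep{Sch11}.

The closest work is that of \citet{Zui25}, who propagates positive semi-definite matrices through identity-preserving maps and reduces Hadamard to Kronecker products with the selection matrix of \citet{Vis00}.
We use the same matrix.
That work obtains normalization and polynomial-time marginalization, rather than the bound of Theorem~\ref{thm:main}.
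What we add is the uniform count of at most $\size(\ell)/N$ entries, together with the term-by-term evaluation of \eqref{eq:gram} that exploits it.
This plays the role of the count of pairs of edges in circuit multiplication \citep{Ver21}, and it lets the single recursion prove the full bound.

\citet{LJV26} extended fast marginalization to sum layers with several inputs, and so beyond structured decomposability, by requiring orthogonality between input layers.
Appendix~\ref{app:multi} shows how their idea fits into our proof.

\appendix

\section{Proofs}

\subsection{One Kind of Layer}\label{app:one}

\begin{restate}{Lemma~\ref{lem:one}}
In a decomposable circuit, each non-input layer $\ell$ with inputs $\ell_1,\dots,\ell_N$ equals $A(\ell_1\otimes\dots\otimes\ell_N)$, where $A$ has at most $\size(\ell)/N$ non-zero entries, which can be listed in time $\OO(\size(\ell))$.
Its Gram matrix is given by \eqref{eq:gram}.
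If the circuit is orthonormal, then $AA^\dagger=I$.
\end{restate}

\begin{proof}
For a sum layer, $N=1$ and we take $A=W$.
For a product layer, $\ell[a]=\prod_n\ell_n[j_n]$, where $\bj$ is $(a,\dots,a)$ for a Hadamard product and the $a$-th tuple for a Kronecker product.
Let row $a$ of $A$ have a $1$ in column $\bj$ and zeros elsewhere.
There are $\size(\ell)/N$ rows, each listed in time $\OO(N)$.
They use different columns, so $AA^\dagger=I$.

For either kind of layer,
\[
\ell[a]\,\ell[b]^*=\sum_{\bj,\bk}A[a,\bj]\,A[b,\bk]^*\prod_{n=1}^N\ell_n[j_n]\,\ell_n[k_n]^*.
\]
With $\y$ fixed, all entries of all layers are square-integrable, since this property is preserved by linear combinations and by products over disjoint variables.
So the $N$ factors on the right are integrable, by Cauchy--Schwarz.
Their variables are disjoint, and Fubini's theorem gives \eqref{eq:gram}.
\end{proof}

\begin{restate}{Proposition~\ref{prop:norm}}
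In a decomposable orthonormal circuit, $G_\ell=I$ whenever $\scope(\ell)\subseteq\Z$.
In particular, $\int|c(\x)|^2\dd\x=1$.
\end{restate}

\begin{proof}
For an input layer this is the definition.
Otherwise every $G_{\ell_n}$ is $I$ by induction, and \eqref{eq:gram} gives $G_\ell=AA^\dagger=I$.
For the last claim, take $\Z=\X$ and $\ell=c$.
\end{proof}

\subsection{The Marginalization Complexity}\label{app:main}

\begin{restate}{Theorem~\ref{thm:main}}
For every decomposable orthonormal circuit $c$, every $\Z\subseteq\X$ and every assignment $\y$ to $\Y=\X\setminus\Z$, the marginal $p(\y)=\int|c(\y,\z)|^2\dd\z$ can be computed in time $\OO(|\phi_{\Y}|\,S+|\phi_{\Y,\Z}|\,S^2)$.
\end{restate}

\begin{proof}
Input layers have one variable, so none is in $\phi_{\Y,\Z}$.
Hence Algorithm~\ref{alg:main} returns $G_c=p(\y)$, by \eqref{eq:gram} and \eqref{eq:lookup}.

The inputs of a layer in $\phi_{\Y}$ are again in $\phi_{\Y}$, so line~1 takes time $\OO(|\phi_{\Y}|S)$.
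After it, each Gram entry read in line~5 is stored or given by \eqref{eq:lookup}, and costs $\OO(1)$.
Thus a layer in $\phi_{\Y,\Z}$ needs $\OO(S^2)$ operations for line~3, and $\OO(N)$ for each of its at most $(S/N)^2$ pairs.
This is $\OO(S^2)$ per layer.
\end{proof}

\paragraph{Finding the layers.}
The bound also holds if $\phi_{\Y}$ and $\phi_{\Y,\Z}$ are not supplied with the query.
Store the edges in both directions, with pointers from each variable to its input layers.
A search towards the output, starting from the input layers over $\Y$, marks exactly $\phi_{\Y}\cup\phi_{\Y,\Z}$.
A depth-first search from the output through the marked layers then orders them, and a marked non-input layer is in $\phi_{\Y}$ exactly when all its inputs are.
Both searches inspect only edges that enter marked layers, of which there are at most $S$ per layer.

\subsection{Is Orthonormality Needed?}\label{app:needed}

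\begin{restate}{Corollary~\ref{cor:cache}}
Let $c$ be any decomposable circuit, given with the matrices $\int\ell(x)\ell(x)^\dagger\dd x$ of its input layers.
After one preprocessing pass of time $\OO(LS^2)$, independent of $\Z$ and $\y$, each integral $\int|c(\y,\z)|^2\dd\z$ can be computed within the bound of Theorem~\ref{thm:main}.
\end{restate}

\begin{proof}
With all variables marginalized, run lines 3--5 on every non-input layer, from the inputs to the output, and store the results.
To answer a query, run Algorithm~\ref{alg:main} with the stored entries in place of $\delta_{ab}$ in \eqref{eq:lookup}.
Neither \eqref{eq:gram} nor the operation count uses orthonormality.
\end{proof}

\begin{restate}{Theorem~\ref{thm:ortho}}
Let $c$ be a decomposable circuit with orthonormal input layers and $Z=\int|c(\x)|^2\dd\x>0$.
A decomposable orthonormal circuit computing $Z^{-1/2}c$ can be built in polynomial time.
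\end{restate}

\begin{proof}
Split each product with $N>2$ inputs into $N-1$ binary products.
This leaves at most $LS$ layers and does not increase the largest width $J\le S$.
We write each layer as $\ell=R\ell'$, where $\ell'$ has the same scope, is no wider, and is computed by a decomposable orthonormal sub-circuit.

For an input layer, take $\ell'=\ell$ and $R=I$.
Otherwise $\ell_n=R_n\ell_n'$ by induction, and Lemma~\ref{lem:one} gives
\[
\ell=B\bigotimes_n\ell_n',\qquad B=A\bigotimes_n R_n.
\]
A thin QR decomposition of $B^\dagger$, which exists for any rank, gives $B=RQ$, where $QQ^\dagger=I$ and $Q$ has no more rows than $B$.
Set $\ell'=Q\bigotimes_n\ell_n'$, which is a Kronecker layer (omitted if $N=1$) followed by a sum layer.
The step takes time $\OO(J^4)$, since $A$ has at most $J^2$ non-zero entries, $\bigotimes_nR_n$ is at most $J^2\times J^2$, and $B$ is at most $J\times J^2$.

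At the output, $c=Rc'$ for a scalar $R$.
We may take $R\ge0$ by moving its phase into $Q$.
Proposition~\ref{prop:norm} applied to $c'$ gives $Z=R^2$, so $c'=Z^{-1/2}c$.
\end{proof}

\section{Sum Layers with Several Inputs}\label{app:multi}

Following \citet{LJV26}, allow a sum layer of a decomposable orthonormal circuit to apply $W$ to the concatenation of inputs $\ell_1,\dots,\ell_N$ of equal scope.
Assume that functions in different input layers over the same variable are orthogonal, and that the sub-circuits of $\ell_1,\dots,\ell_N$ pairwise share no input layer.
Then Theorem~\ref{thm:main} still holds.

Indeed, suppose the scope of such a sum contains a variable $X\in\Z$, and fix all other variables.
Each entry of $\ell_n$ is a linear combination of the input functions over $X$ in its sub-circuit.
This follows by induction, because a product that depends on $X$ has exactly one input that does, while for a sum all inputs do.
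So entries of different inputs are orthogonal in $X$, and the Gram matrix of the concatenation is block diagonal with blocks $G_{\ell_1},\dots,G_{\ell_N}$.
It can be written down in time $\OO(S^2)$, and it is the identity when all blocks are.
Treating the concatenation as the single input of the sum, the proofs of Proposition~\ref{prop:norm} and Theorem~\ref{thm:main} apply unchanged.

\end{document}
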